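# Sharp lower bounds for computing the optimal response of hyperbolic systems from one orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the optimal infinitesimal perturbation of a hyperbolic attractor can be computed from one typical orbit of length $T$. The feasible perturbations form the unit ball of a Hilbert space, and the error is the loss of response. We take the worst case over problems of unstable dimension $u$, in any ambient dimension, with fixed and sufficiently loose bounds on smoothness, hyperbolicity and mixing.

Consider any method which sees the observable and the perturbations only through their derivatives, up to a fixed order, along the orbit. Once $T$ exceeds a constant times a fixed power of $u$, its error is at least $cu\sqrt{\log T/T}$, even if it knows the map. The fast adjoint response method attains this rate when $\log T\ge C\log^3(2u)$. In the same range of $T$, on the subclass where the unstable divergence has size at most $\sqrt u$, the best error with a prescribed budget of $q\le u$ vectors per step is of order $u\sqrt{\log T/(qT)}$. On this subclass the number of vectors used by the method is therefore optimal as well. The hard examples are built on expander graphs. Their phase space and perturbation space have dimension $O(u\log T)$.

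## 1. Introduction

### 1.1. Literature review

To control the long-time averages of a chaotic system, one first needs to know how they react to small changes of the system. For uniformly hyperbolic attractors, Ruelle [13] proved that they react differentiably, and the derivative is called the linear response. The optimal response problem asks which feasible perturbation has the largest linear response. It has been treated for Markov chains [1], expanding maps [5], Anosov diffeomorphisms [7] and stochastic differential equations [3], and by data-driven methods [6].

Our starting point is the work of Galatolo and Ni [8]. For an axiom A attractor and the unit ball of a Hilbert space, they identify the optimal perturbation with the normalized Riesz representative of the response. They compute it by the fast adjoint response method of [11, 12]. This method follows one orbit of length $T$, carries about $2u$ vectors and covectors along it, and sums correlations over a window of $W$ steps. The error quoted in [8] is $O(\theta^W)+O(\sqrt{W/T})$. For the best $W$ this is $O(\sqrt{\log T/T})$, with a constant depending on the system.

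The method is presented in [8] as the most efficient known way to sample the response by an orbit. In [11, 12] its number of vectors is expected to be minimal, or nearly so. These assessments rest on comparisons with other algorithms and on counting unstable modes. We know of no published lower bound which covers all methods based on one orbit.

The rate $\sqrt{\log T/T}$ is familiar from the estimation of spectral densities with exponentially decaying covariances [4]. That theory does not give a lower bound here. Our system is deterministic, and a method sees exact derivatives, which could reveal much more than a time series does.

We borrow several ideas. These are Williams' attractors over branched manifolds [16], the expanders given by Selberg's theorem [9], Stam's identity for the score of a sum [14], and the use of rotation invariance against adaptive matrix queries, as in trace estimation [17].

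### 1.2. Main results

We describe the results here and give the full definitions in Section 2.

Fix a smoothness $r\ge3$. Let $\mathcal C(u)$ be the class of optimal response problems of unstable dimension $u$ with given, sufficiently loose, bounds on the $C^r$ norms, the hyperbolicity and the mixing. The dimensions of the phase space and of the Hilbert space $\mathcal H$ of perturbations are arbitrary.

Let $\mathcal C(u,\kappa)$ be the subclass where the unstable divergence in the fast adjoint response formula has size at most $\kappa$. This divergence is a sum of $u$ terms, and its size is always $O(u)$ (Lemma 1). The value $\kappa=\sqrt u$ corresponds to uncorrelated terms.

An *orbit method* sees the observable and the perturbations only along $T$ steps of a typical orbit. It may apply the first derivatives of the perturbations to $q$ vectors per step on average, the number at each step being fixed in advance. The value $q=\infty$ is allowed. The method returns a feasible $\hat X$, and its error is the lost response $R(X_{opt})-R(\hat X)$.

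Our main result, Theorem 5, holds for $\sqrt u\le\kappa\le u$, $q\ge1$ and $T\ge Cu^{100r}$. It says that every orbit method has, on some problem of $\mathcal C(u,\kappa)$, an error of at least

$$
c\,\sqrt{\Big(\kappa^2+\frac{u^2}{q}\Big)\frac{\log T}{T}} .
$$

Theorem 2 bounds the error of the fast adjoint response method, with explicit dependence on $u$ and none on the other dimensions. When $\log T\ge C\log^3(2u)$, the two theorems give the following worst-case errors, up to constants independent of $u,\kappa,q,T$ (Corollary 10).

| Class | Vectors per step | Best possible error |
|---|---|---|
| $\mathcal C(u)$ | $u\le q\le\infty$ | $u\sqrt{\log T/T}$ |
| $\mathcal C(u,\kappa)$, $\sqrt u\le\kappa\le u$ | $u\le q\le\infty$ | $\kappa\sqrt{\log T/T}$ |
| $\mathcal C(u,\sqrt u)$ | $1\le q\le u$ | $u\sqrt{\log T/(qT)}$ |

The fast adjoint response method attains all three. For small $\varepsilon$, an error $\varepsilon$ on $\mathcal C(u)$ thus requires an orbit of length of order $u^2\varepsilon^{-2}\log(1/\varepsilon)$, while the average itself needs only $O(\varepsilon^{-2})$ steps. The last line gives a precise sense in which the expectation of [11, 12] is correct: on $\mathcal C(u,\sqrt u)$, any saving in vectors must be paid for by a proportionally longer orbit.

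The proof hides a very small vector field whose divergence is correlated with the observable at $J\asymp\log T$ different lags. Its response adds up over lags and directions, and has size $Ju$. We arrange that all a method can detect of this field is a multiple of the identity matrix, of size $\sqrt J$, in its first derivative. We then cover this signal by a random background with negligible response.

Section 4 constructs the attractor and Section 5 proves the lower bound. Section 6 gives versions in which the optimal response is not small, or in which the observable and the perturbations are known exactly and the map is not.

These are worst-case results, and the dimensions of the examples grow like $u\log T$. We claim no lower bound for a fixed system as $T\to\infty$, for a single perturbation, or for methods which collect data away from the orbit.

## 2. Review on response formulas, and the computational problem

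### 2.1. Response formulas

Let $\mathcal M$ be a product of circles $\mathbb T=\mathbb R/\mathbb Z$ and lines, of dimension $M$, with the Euclidean metric. Let $f$ be a $C^r$ diffeomorphism of an open set $U\subset\mathcal M$ onto a subset of $U$. Suppose $f$ has a mixing axiom A attractor $K$ with physical measure $\mu$. Denote by $P^u,P^s$ the oblique projections on the unstable and stable subspaces, and by $u\ge1$ the rank of $P^u$.

For a vector field $X$, let $\mathcal R(X)$ be the derivative at $\gamma=0$ of the physical average of an observable $\Phi$ under $(\mathrm{id}+\gamma X)\circ f$. Ruelle's formula [13] is

$$
\mathcal R(X)=\sum_{n\ge0}\mu\big(d(\Phi\circ f^n)\,X\big). \tag{1}
$$

As in [8], let $I$ be a bounded linear map from a separable Hilbert space $\mathcal H$ to the $C^r$ vector fields. Write $R(h)=\mathcal R(I(h))=\langle v,h\rangle$. The maximum of $R$ on the unit ball is $\|v\|$. If $v\ne0$, it is attained at $X_{opt}=v/\|v\|$.

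In our coordinates, the equivariant divergences are

$$
\operatorname{div}^vX=\operatorname{tr}(P^u\nabla X),\qquad
(\operatorname{div}^vf_*)w=\operatorname{tr}\big(P^u(Df)^{-1}D^2f(w,\cdot)\big).
$$

The adjoint shadowing operator acts on a covector field $A$ by

$$
\mathcal S(A)=\sum_{n\ge0}(A\circ f^n)Df^nP^s-\sum_{n\ge1}(A\circ f^{-n})Df^{-n}P^u. \tag{2}
$$

Define $\omega,\psi:K\to\mathcal H$ by

$$
\langle\omega,h\rangle=\mathcal S(d\Phi)I(h),\qquad
\langle\psi,h\rangle=\operatorname{div}^vI(h)+\mathcal S(\operatorname{div}^vf_*)I(h).
$$

By [12, Theorem 2], $\langle\psi,h\rangle$ is the unstable divergence of $P^uI(h)$. Integration by parts on unstable manifolds [10, Section 3.1] then gives, for every $C^1$ function $B$ near $K$,

$$
\mu\big(B\,\langle\psi,h\rangle\big)=-\mu\big(dB\,P^uI(h)\big). \tag{3}
$$

In particular $\mu(\psi)=0$. With $\varphi=\Phi-\mu(\Phi)$, the fast adjoint response formula [12, Proposition 3] reads

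$$
v=\mu(\omega)-\sum_{m\in\mathbb Z}\mu\big((\varphi\circ f^m)\,\psi\big). \tag{4}
$$

### 2.2. Classes of problems and orbit methods

Let $(x_t)_{t\in\mathbb Z}$ be an orbit distributed according to $\mu$. For Hilbert space valued variables we write $\operatorname{Cov}(A,B)=\mathbb E\langle A,B\rangle-\langle\mathbb EA,\mathbb EB\rangle$. Derivatives are measured in operator norm. Fix $L\ge1$ and $0<\theta<1$.

**Definition 1.** The class $\mathcal C(u)$ consists of the problems $(f,K,\Phi,\mathcal H,I)$ of unstable dimension $u$ with the following properties.

- **(A1)** On the $1/L$-neighborhood of $K$, the maps $f^{\pm1}$ are defined and their derivatives of orders $1,\dots,r$ are bounded by $L$. So are the derivatives of orders $0,\dots,r$ of $\Phi$, and of $I(h)$ for $\|h\|\le1$.
- **(A2)** $\|Df^nP^s\|\le L\theta^n$ and $\|Df^{-n}P^u\|\le L\theta^n$ for $n\ge0$.
- **(A3)** Let $A,B$ be $1$-Lipschitz maps from $K^3$ to the unit ball of a Hilbert space. If $t_1,t_2,t_3\le0\le n\le t_4,t_5,t_6$, then
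$$
\big|\operatorname{Cov}\big(A(x_{t_1},x_{t_2},x_{t_3}),B(x_{t_4},x_{t_5},x_{t_6})\big)\big|\le L\sqrt u\,\theta^n .
$$
- **(A4)** $\sum_{n\in\mathbb Z}|\operatorname{Cov}(\Phi,\Phi\circ f^n)|\le L$.

The subclass $\mathcal C(u,\kappa)$ is defined by the further condition

$$
\sup_K\|\psi\|^2+\sum_{n\in\mathbb Z}|\operatorname{Cov}(\psi,\psi\circ f^n)|\le\kappa^2. \tag{5}
$$

The factor $\sqrt u$ in (A3) accounts for the diameter of a product of $u$ fixed attractors.

**Definition 2.** A *$(T,q)$ orbit method* is given $f$, $\mathcal H$ and the points $x_1,\dots,x_T$. At each of these points it is also given the germ of $\Phi$, and the derivatives of orders $0,2,3,\dots,r$ of all the fields $I(h)$.

It obtains first derivatives by *probes*. A probe specifies a time $t$ and a vector $w$, and returns $\nabla I(h)(x_t)w$ and $\nabla I(h)(x_t)^{\mathsf T}w$ for all $h$. At most $q_t$ probes are made at time $t$, where the integers $q_t$ are fixed in advance and $\sum_tq_t\le qT$. The vectors and the order of the probes may be chosen adaptively. If $q=\infty$, all first derivatives are given.

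The method may be randomized, and it may do any measurable computation. It returns $\hat X\in\mathcal H$ with $\|\hat X\|\le1$.

For a class $\mathcal C$ we set

$$
\operatorname{err}(\mathcal C;T,q)=\inf_{\text{methods}}\ \sup_{\mathcal C}\ \mathbb E\big[\|v\|-R(\hat X)\big].
$$

An estimate $\hat v$ of $v$ gives $\hat X=\hat v/\|\hat v\|$, or $\hat X=0$ if $\hat v=0$, and then

$$
\|v\|-R(\hat X)\le2\|\hat v-v\|. \tag{6}
$$

So our lower bounds apply to the estimation of $v$ as well.

## 3. The error of the fast adjoint response method

In this section we prove the upper bound. Constants depend only on $L$ and $\theta$.

**Lemma 1.** *There are $\alpha,C>0$ such that every problem of $\mathcal C(u)$ satisfies $\|\omega\|_{C^\alpha}\le C$ and $\|\psi\|_{C^\alpha}\le Cu$, and belongs to $\mathcal C(u,Cu)$.*

*Proof.* Suppose $x,y\in K$ are at distance at most $C^{-n}$, with $C$ large. Then $\|Df^{\pm n}(x)-Df^{\pm n}(y)\|\le1$. Writing

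$$
P^u(y)P^s(x)=(Df^{-n}P^u)(f^ny)\,Df^n(y)P^s(x),
$$

we see that this operator is $O(\theta^n)$. The same holds for $P^s(y)P^u(x)$. Their difference is $P^u(y)-P^u(x)$, so the projections are uniformly Hölder.

This difference has rank at most $2u$, so both equivariant divergences have Hölder norm at most $Cu$. The $n$-th terms of (2) have supremum norm $O(\theta^n)$ and Hölder norm $O(C^n)$, relative to the Hölder norm of $A$. Interpolation gives the first two bounds for a small $\alpha$.

For $0<\epsilon\le1$ there is a $C^1$ map $\psi_\epsilon$ on $\mathcal M$, with values in a finite dimensional subspace, such that

$$
\sup_K\|\psi-\psi_\epsilon\|\le Cu\epsilon^\alpha,\qquad \|D\psi_\epsilon\|\le Cu\epsilon^{\alpha-1}. \tag{7}
$$

To obtain it, restrict $\psi$ to a maximal $\epsilon$-separated subset of $K$, extend by Kirszbraun's theorem, and mollify. That theorem applies because $\mathcal M$ embeds in a Euclidean space with distortion $\pi/2$.

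By (3), $\mu\langle\psi,\psi_\epsilon\circ f^{-n}\rangle$ is minus the average trace of the operator

$$
h\mapsto D\psi_\epsilon\,Df^{-n}P^uI(h)(x).
$$

This operator has rank at most $u$ and norm at most $Cu\epsilon^{\alpha-1}\theta^n$. Taking $\epsilon=\theta^n$ gives $|\operatorname{Cov}(\psi,\psi\circ f^{-n})|\le Cu^2\theta^{\alpha n}$. Hence (5) holds with $\kappa=Cu$. ∎

Let $\bar\Phi$ be the average of $\Phi$ over the orbit. The fast adjoint response method samples (4) by

$$
\hat v=\frac1{T-2W}\sum_{t=W+1}^{T-W}\Big[\omega(x_t)-\psi(x_t)\sum_{|m|\le W}\big(\Phi(x_{t+m})-\bar\Phi\big)\Big],
$$

where the series (2) are cut at the ends of the orbit. We take the unstable and adjoint unstable subspaces to be exactly initialized, as Definition 2 permits. To evaluate $\operatorname{div}^vI(h)$, one probes a basis of the unstable subspace. So this is a $(T,u)$ orbit method.

**Theorem 2.** *There are $C_1,C$ such that, for $\kappa\ge1$, $T\ge Cu$ and $W=\lceil C_1\log T\rceil$, every problem of $\mathcal C(u,\kappa)$ satisfies*

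$$
\mathbb E\|\hat v-v\|\le C\kappa\sqrt{\frac{\log T+\log^3(2u)}{T}} .
$$

*Proof.* Apply (A3) after the approximation (7), and its analogue for $\omega$, with $\epsilon=\theta^{n/2}$. Every covariance used below, between groups of factors separated by a time gap $n$, is then at most $Cu^3\theta^{\alpha n/2}$.

For large $C_1$, cutting the series (2) and (4) therefore costs $O(1/T)$. By (A4), (5) and the Cauchy–Schwarz inequality, replacing $\bar\Phi$ by $\mu(\Phi)$ costs $O(W\kappa/T)$. Since $\omega$ is bounded, its orbit average has variance $O(\log(2u)/T)$.

It remains to bound the variance of $\sum\varphi_s\psi_t$, where subscripts denote evaluation along the orbit. The sum is over $W<t\le T-W$ and $|s-t|\le W$. This variance is $V_1+V_2+V_3$, where

$$
V_1=\sum\mathbb E(\varphi_s\varphi_{s'})\,\mathbb E\langle\psi_t,\psi_{t'}\rangle,\qquad
V_2=\sum\big\langle\mathbb E(\varphi_s\psi_{t'}),\mathbb E(\varphi_{s'}\psi_t)\big\rangle,
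$$

and $V_3$ is the sum of the fourth cumulants.

By (A4) and (5), $V_1\le T(2W+1)L\kappa^2$. For each coordinate $\psi^k$ of $\psi$, consider the tensor $\sum\varphi_s\otimes\psi^k_t$ in $L^2(\mu)\otimes L^2(\mu)$. Summed over $k$, its squared norm is $V_1$, and its scalar product with its transpose is $V_2$. Hence $|V_2|\le V_1$.

A cumulant whose four times have largest consecutive gap $n$ is at most $C\min(\kappa^2,u^3\theta^{\alpha n/2})$. There are $O(T(n+1)^2)$ such terms, so $|V_3|\le CT\kappa^2\log^3(2u)$. Dividing by $(T-2W)^2$ completes the proof. ∎

## 4. An attractor which mixes fast and returns slowly

In this section we construct the map. Its constants will not depend on a large prime $p$, yet a typical orbit will keep visiting new regions for a power of $p$ steps. From now on constants depend only on $r$, unless stated otherwise.

### 4.1. A substitution on an expander graph

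Let $p\ge5$ and $\Gamma=SL_2(\mathbb Z/p\mathbb Z)$. Put $\tau=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\sigma=\tau^{\mathsf T}$. Consider the directed graph with vertex set $\Gamma$ and edges

$$
e=(\nu,\lambda),\qquad \nu\in\Gamma,\quad\lambda\in\{1,\tau^{\pm1},\sigma^{\pm1}\},
$$

going from $e^-=\nu$ to $e^+=\nu\lambda$. We call $\lambda$ the letter of $e$. Vertices and edges are both called *cells*. These graphs are expanders [9, Section 4.4]: for an absolute $c>0$ and every $A:\Gamma\to\mathbb R$ of mean zero,

$$
\sum_e|A(e^+)-A(e^-)|^2\ge c\sum_\nu A(\nu)^2. \tag{8}
$$

Let $e[0],\dots,e[6]$ be the consecutive edges of the path which starts at $\tau e^-$ and has letters

$$
1,\ \tau,\ \tau^{-1},\ \sigma,\ \sigma^{-1},\ \lambda,\ 1 .
$$

Thus $e[0]$ is the loop at $\tau e^-$, and $e[6]$ is the loop at $\tau e^+$.

Independent uniform digits $j_t\in\{0,\dots,6\}$ define a Markov chain $e_{t+1}=e_t[j_t]$. It has a stationary law in which $\nu$ is uniform and independent of $\lambda$, the letter $1$ has probability $1/3$, and each other letter has probability $1/6$.

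Take $u$ independent stationary copies. We call $(e^i_t,j^i_t)_{i\le u}$ the *symbol* at time $t$. Two symbols are *far* if, for every $i$, their $i$-th edges have no common endpoint.

**Lemma 3.**

1. *There is an absolute $\theta_1<1$ with the following property. If $A$ and $B$ are Hilbert space valued functions of the symbols at times $\le0$ and $>n$ respectively, then $|\operatorname{Cov}(A,B)|\le\theta_1^n\|A\|_2\|B\|_2$.*
2. *For $0<n<p$, the symbols at times $0$ and $n$ are far, except with probability $Cu/p^2$. Two independent symbols are far, except with probability $Cu/p^3$.*

*Proof.* Let $Q$ be the transition operator of one chain, with the left multiplication by $\tau$ omitted. Each of the following moves has probability at least $1/7$: staying at $e$, going to the loop at $e^-$, and going to the loop at $e^+$. The last two moves and (8) give $\langle A,(1-Q)A\rangle\ge c\|A\|_2^2$ for $A$ of mean zero.

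Since $(7Q-1)/6$ is a Markov operator with the same stationary law, expanding the square gives

$$
\|QA\|_2^2\le\|A\|_2^2-\tfrac27\langle A,(1-Q)A\rangle\le\theta_1^2\|A\|_2^2 .
$$

Left multiplication by $\tau$ acts isometrically on $L^2$, so the true transition operator obeys the same bound. The bound passes to tensor powers, by decomposing each factor into constants and their complement. The Markov property gives part 1.

For part 2, consider one copy, and condition on the initial letter and the digits. A coincidence of endpoints prescribes the value of $\nu^{-1}\tau^n\nu$, where $\nu=e_0^-$ is uniform. The centralizer of $\tau^n$ has $2p$ elements, and $|\Gamma|=p(p^2-1)$. A union bound gives the first claim. The second holds because endpoints are uniform. ∎

### 4.2. The smooth map

Parametrize each edge by $s\in[0,1]$. Glue the segments $[0,1/7]$ of the edges leaving a common vertex, and the segments $[6/7,1]$ of the edges entering a common vertex. This gives a branched manifold $G$. The rule

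$$
(e,s)\mapsto(e[j],7s-j),\qquad j\le7s\le j+1, \tag{9}
$$

defines an expanding map of $G$.

Attach to each cell $\nu$ a unit vector $y_\nu\in\mathbb R^d$, so that distinct cells have scalar product at most $1/10$ in absolute value. Random signs achieve this with $d=O(\log p)$.

Let $\iota_e(s)$ travel along the segment from $y_{e^-}$ to $y_e$ during $[0,1/14]$, rest at $y_e$, and travel to $y_{e^+}$ during $[13/14,1]$. We use one smooth time profile for all edges, constant near $0$ and $1$. If $(e,s)$ and $(e',s)$ are distinct in $G$, then $\iota_e(s)$ and $\iota_{e'}(s)$ involve different cells, and so are at distance at least $1/2$.

It follows that each point of the open set

$$
U_1=\big\{(s,y,z,\zeta)\in\mathbb T\times\mathbb R^d\times\mathbb R^d\times\mathbb C:\ |y-\iota_e(s)|<\tfrac1{10}\text{ for some }e,\ |z|<1,\ |\zeta|<1\big\}
$$

lies over a unique point of $G$. The expression $F=\iota_{e[j]}(7s-j)$ is well defined on $G$, because $e[0]$ depends only on $e^-$ and $e[6]$ only on $e^+$. It gives a smooth function on $U_1$, which locally depends only on $s$. Set

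$$
f_1(s,y,z,\zeta)=\Big(7s,\ F+\frac z{20},\ \frac y{20},\ \frac\zeta{20}+\frac12\exp(2\pi\mathrm i s)\Big).
$$

Our map $f$ is the product of $u$ copies of $f_1$, acting on $U=U_1^u$. Thus $M=u(2d+3)$. We write $x=(x^1,\dots,x^u)$ and $\partial_i=\partial/\partial s^i$.

Call a smooth function on $U$ *tame* if it factors through $G^u$. Tame functions remain tame under $\partial_i$ and under composition with $f$. A tame vector field is $X=\sum_iX^i\partial_i$ with tame coefficients, and $\operatorname{div}X=\sum_i\partial_iX^i$.

**Proposition 4.** *The map $f$ has a mixing axiom A attractor of unstable dimension $u$. It satisfies the conditions on $f$ in (A1)–(A3), with constants $C$ and $\theta_0<1$ independent of $u$ and $p$. For real tame $A,B$ and $n\ge0$,*

$$
|\operatorname{Cov}(A,B\circ f^n)|\le C\theta_0^n\|A\|_{C^1}\|B\|_{C^0}. \tag{10}
$$

*If $\Phi$, $X$ and $I(h)$ are tame, then $\mu(\operatorname{div}X)=0$ and*

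$$
\mathcal R(X)=-\sum_{n\ge0}\mu(\operatorname{div}X\cdot\Phi\circ f^n),\qquad \langle\psi,h\rangle=\operatorname{div}I(h). \tag{11}
$$

*Proof.* The map $f_1$ covers (9), and its image lies in $U_1$ at a uniform distance from the boundary. It is injective. Indeed, the first and last components determine $(s,\zeta)$, because $\sin(\pi/7)>1/10$. The third component then determines $y$, and the second determines $z$.

The derivative of $f_1$ is block triangular. Its diagonal blocks are $7$ and $1/20$ times an isometry, and its remaining block is bounded. This gives the bounds in (A1) and (A2), and they pass to products.

A two-sided sequence of symbols determines an orbit. In each factor,

$$
s_t=\sum_{k\ge0}7^{-k-1}j_{t+k},\qquad y_t=\sum_{k\ge0}400^{-k}\iota_{e_{t-2k}}(s_{t-2k}),\qquad z_t=y_{t-1}/20,
$$

and $\zeta_t$ is the bounded solution of its recursion. Conversely, every orbit in $K=\bigcap_nf^nU$ arises in this way. To see this, code its projection to $G^u$ from time $-n$ on, and let $n\to\infty$ along a subsequence.

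So $K$ is a continuous factor of a subshift of finite type, which is mixing by Lemma 3. Hence $K$ is mixing and has dense periodic points. Given the symbols at negative times, $s_0$ is uniform on $[0,1]^u$ and smoothly parametrizes a piece of unstable manifold. The law of $x_0$ is therefore the unique SRB measure, which is the physical measure [2].

Points whose symbols agree at times $|t|\le k$ are within $C\sqrt u\,7^{-k}$ of each other. Taking $k=\lfloor n/3\rfloor$ and using Lemma 3 gives (A3), with $\theta_0=\max(\theta_1,1/7)^{1/3}$.

For (10), condition $A$ on the symbols at times $0,\dots,k$. Then $s_0$ is uniform on a cube of side $7^{-k-1}$. By the Poincaré inequality on a cube, whose constant does not depend on the dimension, conditioning changes $A$ by at most $C7^{-k}\|A\|_{C^1}$ in $L^2$. Now apply Lemma 3.

Since $e^-$ and $e^+$ have the same law, integration along edges gives $\mu(\partial_iA)=0$ for tame $A$. Thus $\mu(\operatorname{div}X)=0$, and (1) gives the first formula of (11).

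Finally, the stable subspace is the common kernel of the forms $ds^i$, and tame functions are locally constant along it. Hence $\operatorname{div}^vX=\operatorname{div}X$. Also $\operatorname{div}^vf_*=0$, because the $s$-components of $f$ are linear. ∎

## 5. The lower bound

In this section we prove the main result.

**Theorem 5.** *For each $r\ge3$ there are $L_0,c,C>0$ and $\theta_0<1$ with the following property. Suppose that $L\ge L_0$, $\theta_0\le\theta<1$, and*

$$
\sqrt u\le\kappa\le u,\qquad 1\le q\le\infty,\qquad T\ge Cu^{100r}.
$$

*For every $(T,q)$ orbit method there is a $C^\infty$ problem in $\mathcal C(u,\kappa)$, with $M$ and $\dim\mathcal H$ at most $Cu\log T$, for which*

$$
R(X_{opt})\ge c\sqrt{\Big(\kappa^2+\frac{u^2}q\Big)\frac{\log T}T}
\qquad\text{and}\qquad
\mathbb P\Big(R(\hat X)\le\tfrac12R(X_{opt})\Big)\ge0.9 .
$$

*Remark.* The theorem includes $u=1$. So the logarithm is needed even with one unstable direction.

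We use the map of Section 4 with a prime $p\in[T^5,2T^5]$, and we choose $\Phi$ and $I$ at random, independently of the orbit. Put

$$
J=\Big\lfloor\frac{\log_7T}{40r}\Big\rfloor,\qquad N=\lceil u\log T\rceil,\qquad\rho=\frac\kappa u,\qquad\mathcal H=\mathbb R^N .
$$

Note that $7^{2Jr}\le T^{1/20}$ and $u\le T^{1/(100r)}$. The symbol $o(1)$ refers to $T\to\infty$, uniformly in $u,\kappa,q$ and in the method.

Choose smooth functions $\beta_\nu$ on $G$, indexed by the cells, with $\sum_\nu\beta_\nu^2=1$. For a vertex, $\beta_\nu$ is a fixed function of the signed distance to that vertex, supported in $[-1/3,1/3]$. For an edge, it is a fixed function supported in the part $[1/4,3/4]$ of that edge.

The *cells of* a point over an edge $e$ are $e$, $e^-$ and $e^+$. Two coded points of $K$ are *far* if their symbols at time $0$ are far.

### 5.1. The background perturbations

For a tame field $X$, let $j_xX$ be the vector of its Taylor coefficients at $x$, of orders at most $r$, in the variables $s$. Let $\mathbf 1$ be the vector whose first order part is the $u\times u$ identity matrix and whose other parts vanish.

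**Lemma 6.** *There is a linear map $\Lambda$ from a finite dimensional Euclidean space to the tame vector fields, with the following properties.*

1. *$\|\Lambda g\|_{C^{r+1}}\le C|g|$ and $\|\operatorname{div}\Lambda g\|_{C^0}\le C\kappa|g|$.*
2. *The germs of $\Lambda g$ at far points depend on disjoint sets of coordinates of $g$.*
3. *If $g$ is standard Gaussian, the covariance of $j_x\Lambda g$ is at least $c_1^2(\mathrm{Id}+\rho^2\mathbf 1\otimes\mathbf 1)$, for a constant $c_1>0$.*
4. *Let $g_1,\dots,g_N$ be independent standard Gaussian vectors, and $I_0(h)=N^{-1/2}\sum_kh_k\Lambda g_k$. Then the variable*
$$
\sup_{|h|\le1}\big(\|I_0(h)\|_{C^r}+\kappa^{-1}\|\operatorname{div}I_0(h)\|_{C^0}\big)
$$
*has fourth moment at most $C$.*

*Proof.* Let $\vartheta(s)=(r+1)^{-1/2}(\cos2\pi js,\sin2\pi js)_{j=1}^{r+1}$, and consider the unit vector $\xi=(\beta_\nu)_\nu\otimes\vartheta$, a function on $G$.

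The vectors $\xi,\xi',\dots,\xi^{(r)}$ are linearly independent at each point. Otherwise, contracting a relation with the value of $(\beta_\nu)$ at that point would give a nontrivial relation among $\vartheta,\dots,\vartheta^{(r)}$, which the Vandermonde determinant excludes. Their Gram matrix depends only on $s$, and not on $p$.

We can therefore find linear combinations $\xi_0=\xi,\xi_1,\dots,\xi_r$ of these vectors, with fixed smooth functions of $s$ as coefficients, such that locally

$$
\langle\xi_n(s),\xi(s')\rangle=(s'-s)^n\langle\xi(s),\xi(s')\rangle+O(|s'-s|^{r+1}). \tag{12}
$$

Indeed, (12) just prescribes $\langle\xi_n,\xi^{(k)}\rangle$ for $k\le r$. Note that $\xi_n\perp\xi$ for $n\ge1$.

For a multi-index $\alpha$ with $|\alpha|\le r$, put $\Theta_\alpha(x)=\bigotimes_i\xi_{\alpha_i}(x^i)$. Write $\Theta$ when $\alpha=0$, and $\Theta_i$ when $\alpha$ is the $i$-th unit multi-index. Let $\Xi=\bigoplus_{l=0}^r\Theta^{\otimes l}$. For $g=(g^0,\dots,g^u)$ define

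$$
(\Lambda g)^i=\langle g^i,\Theta\otimes\Xi\rangle+\rho\,\langle g^0,\Theta_i\otimes\Xi\rangle,\qquad 1\le i\le u .
$$

*Part 1.* For unit vectors $w,\tilde w\in\mathbb R^u$, consider

$$
\Psi(t,z)=\bigotimes_i(\xi+z\tilde w_i\xi_1)(s^i+tw_i).
$$

Near the origin, $\log\langle\Psi(t,z),\Psi(t',z')\rangle$ is a sum over $i$ of smooth functions of $(tw_i,z\tilde w_i,t'w_i,z'\tilde w_i)$. Each has zero value and zero gradient at the origin, since $|\xi|=1$ and $\xi_1\perp\xi$. So every derivative of fixed order of the sum is at most $C\sum_i(w_i^2+\tilde w_i^2)=2C$ at the origin.

Hence the derivatives of $\Psi$ at the origin are bounded independently of $u$. This bounds the directional derivatives of $\Theta$ and of $\sum_i\tilde w_i\Theta_i$. The Leibniz rule and polarization give the first estimate. For the second,

$$
|\operatorname{div}\Lambda g|\le C\sum_{i\ge1}|g^i|+C\rho u|g^0|\le C(\sqrt u+\kappa)|g| .
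$$

*Part 2.* Near $x$, the first tensor factor involves only the cells of $x^1$.

*Part 3.* Fix a point $x_*$, and let $\mathsf k(x)=\langle\Theta(x_*),\Theta(x)\rangle$. A direct sum of multiples of the tensors $\Theta(x_*)^{\otimes l}$ gives a bounded vector $\Xi_*$ with $\langle\Xi_*,\Xi\rangle=\sum_{l\le r}(1-\mathsf k)^l$. Thus $\mathsf k\,\langle\Xi_*,\Xi\rangle=1-(1-\mathsf k)^{r+1}$.

Given numbers $b_0$ and $b_{i\alpha}$, set

$$
g^i=\sum_\alpha b_{i\alpha}\,\Theta_\alpha(x_*)\otimes\Xi_*,\qquad g^0=-b_0\,\Theta(x_*)\otimes\Xi_* .
$$

Using (12), with $s$ and $s'$ exchanged for the term in $g^0$, we get

$$
j_{x_*}\Lambda g=(b_{i\alpha})+\rho b_0\mathbf 1 .
$$

Tensors $\Theta_\alpha(x_*)$ whose multi-indices have different supports are orthogonal, and boundedly many multi-indices share a support. So the linear map $b\mapsto g$ has norm at most a constant $1/c_1$. This is the required bound on the covariance.

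*Part 4.* We need the supremum of a Gaussian process indexed by $h$, a point of $G^u$, and at most $r+1$ unit vectors of $\mathbb R^u$. By part 1, its variance is at most $C$. On each of the $(5|\Gamma|)^u$ cubes covering $G^u$, it is $Cu$-Lipschitz from these parameters to $L^2$.

Its metric entropy at scale $\epsilon$ is therefore at most $Cu\log(CT/\epsilon)+N\log(CN/\epsilon)$. In fact the Lipschitz constant in $h$ is $C$, so the second term can be replaced by $N\log(C/\epsilon)$. Here we have described the process before multiplication by $N^{-1/2}$. Dudley's inequality and Gaussian concentration [15] bound the $L^4$ norm of its supremum by $C\sqrt{N+u\log T}\le C\sqrt N$. ∎

### 5.2. The observable and the hidden perturbation

For $i\le u$ and each cell $\nu$, let $a_{i\nu}$ be independent variables with density proportional to $\exp(-1/(1-a^2))$ on $(-1,1)$. Let $\ell(a)=2a/(1-a^2)^2$. Integration by parts gives, for smooth $A$,

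$$
\mathbb E[\ell(a)A(a)]=\mathbb E[A'(a)]. \tag{13}
$$

In particular $\mathbb E\ell(a)=0$. All moments of $\ell(a)$ are finite, and there are at most $CT^{16}$ amplitudes. Hence $\ell_*=\max|\ell(a_{i\nu})|$ satisfies $\mathbb E\ell_*^4\le CT^{1/10}$.

The observable is

$$
\Phi=\sin\Sigma,\qquad \Sigma(x)=u^{-1/2}\sum_{i,\nu}a_{i\nu}\beta_\nu^2(x^i).
$$

It always satisfies $\|\Phi\|_{C^r}\le C$, and it satisfies (A4) by (10).

Choose smooth functions $b_\nu$ on $G$, with fixed profiles, such that $b_\nu'=1$ on a neighborhood of the support of $\beta_\nu$. We take $b_\nu$ supported within distance $2/5$ of $\nu$ for a vertex, and in $[1/5,4/5]$ for an edge. Define tame fields $H$ and $Y$ by

$$
H^i(x)=\sqrt u\sum_\nu\ell(a_{i\nu})\,b_\nu(x^i),\qquad Y^i=\sum_{m=J+1}^{2J}7^{-m}H^i\circ f^m .
$$

Finally, let $\eta\in\mathbb R^N$ be an independent centered Gaussian vector with covariance $\delta^2\mathrm{Id}$, and set

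$$
I(h)=c_0\big(I_0(h)+N^{-1/2}\langle\eta,h\rangle Y\big),\qquad \delta^2=c_2\,\frac{\rho^2+1/q}{JT}.
$$

The constants $c_0,c_2\in(0,1]$ are chosen in Lemmas 8 and 9 respectively.

**Lemma 7.** *Let $(A,B)$ be one of the pairs $(\operatorname{div}H,\Phi)$, $(\operatorname{div}\Lambda g_k,\Phi)$ and $(\operatorname{div}\Lambda g_k,\operatorname{div}\Lambda g_k)$. Then the random numbers $\gamma_n=\mu(A\cdot B\circ f^n)$ satisfy*

$$
\mathbb E|\gamma_0-\mathbb E\gamma_0|+\sum_{n\ne0}\mathbb E|\gamma_n|\le CT^{-2}.
$$

*Proof.* In each case $\mu(A)=0$, and $\mathbb EA(x)=0$ for every $x$. The values of $(A,B)$ at far points depend on disjoint sets of independent variables. By Lemma 6 and the bound on $\ell_*$, the $C^1$ norms of $A$ and $B$ have fourth moments at most $CT^2$.

For $0<|n|\le T$, only the points $x$ which are not far from $f^nx$ contribute to $\mathbb E\gamma_n$. Lemma 3 gives $|\mathbb E\gamma_n|\le CTu/p^2$.

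The variance of $\gamma_n$ is an integral over independent points $x,x'$. Its integrand vanishes when each of $x,f^nx$ is far from each of $x',f^nx'$. So the variance is at most $CT^2u/p^3$.

For $|n|>T$, (10) gives $\mathbb E|\gamma_n|\le CT\theta_0^{|n|}$. Summing these bounds and using $p\ge T^5$ proves the lemma. ∎

**Lemma 8.** *Let $L_0$ be large and $c_0$ small. With probability at least $0.97-o(1)$, the problem belongs to $\mathcal C(u,\kappa)$ and*

$$
\tfrac12\sqrt N\delta\le|\eta|\le2\sqrt N\delta,\qquad \mathcal R(Y)\le-\tfrac13Ju,\qquad\sum_k|\mathcal R(\Lambda g_k)|\le T^{-1}. \tag{14}
$$

*Proof.* The bounds on $|\eta|$ hold with probability $1-o(1)$, since $N\ge\log T$. So does the last bound, by (11) and Lemma 7.

Since $b_\nu'\beta_\nu^2=\beta_\nu^2$, formula (13) gives, for every $x$,

$$
\mathbb E[\operatorname{div}H(x)\,\Phi(x)]=\sum_{i,\nu}b_\nu'(x^i)\beta_\nu^2(x^i)\,\mathbb E\cos\Sigma(x)=u\,\mathbb E\cos\Sigma(x)\ge\frac u2 .
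$$

The last step uses $\mathbb E\Sigma(x)^2\le1$. Moreover $\operatorname{div}Y=\sum_m(\operatorname{div}H)\circ f^m$. With the numbers $\gamma_n$ of the pair $(\operatorname{div}H,\Phi)$, formula (11) becomes

$$
\mathcal R(Y)=-\sum_{m=J+1}^{2J}\ \sum_{n\ge-m}\gamma_n .
$$

By Lemma 7, this is at most $-Ju/3$ with probability $1-o(1)$.

It remains to check (A1) for $I$, and (5). With probability $1-o(1)$ we have $\ell_*\le T^{1/20}$, and then, for large $T$,

$$
N^{-1/2}|\eta|\,\|Y\|_{C^r}\le C\delta u\,7^{2Jr}\ell_*\le T^{-1/3}.
$$

Let $\psi_0=N^{-1/2}(\operatorname{div}\Lambda g_k)_k$. Lemmas 6 and 7 and Markov's inequality show that, with probability at least $0.97$,

$$
\sup_{|h|\le1}\|I_0(h)\|_{C^r}\le C,\qquad \sup\|\psi_0\|^2+\sum_n|\operatorname{Cov}(\psi_0,\psi_0\circ f^n)|\le C\kappa^2 .
$$

By (11), $\psi=c_0(\psi_0+N^{-1/2}\eta\operatorname{div}Y)$. Each covariance involving $Y$ is a covariance of two real tame functions, with $C^1$ norms at most $Cu$ and $CuT^{-1/3}$. By (10), these covariances sum to at most $Cu^2T^{-1/3}=o(1)$. So (A1) and (5) hold if $c_0$ is small. ∎

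### 5.3. What the orbit reveals

By Lemma 8, the optimal perturbation is close to $-\eta/|\eta|$. We now show that no method finds this direction.

**Lemma 9.** *If $c_2$ is small enough, every $(T,q)$ orbit method satisfies*

$$
\mathbb P\big(|\langle\eta,\hat X\rangle|\le|\eta|/4\big)\ge0.98-o(1).
$$

*The probability is over the problem, the orbit and the method.*

*Proof.* By Lemma 3, the points $x_1,\dots,x_{T+2J}$ are pairwise far with probability $1-o(1)$. Fix such an orbit.

*Step 1: the data.* Call $(i,\nu)$ *active* at time $t$ if $x_t^i$ lies over the support of $\beta_\nu$. Let $D_t$ consist of $\Sigma(x_t)$ and all differences $a_{i\nu}-a_{i\nu'}$ of active amplitudes with the same $i$. Since $\sum_\nu\beta_\nu^2=1$, it determines the germ of $\Phi$ at $x_t$. We give the method all of $D=(D_t)_{1\le t\le T+2J}$.

Both $D_t$ and the germ of $H$ at $x_t$ depend only on the amplitudes of the cells of $x_t$. These blocks of amplitudes are disjoint for different $t$. They are therefore independent, also conditionally on $D$.

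By Lemma 6, the vectors $j_{x_t}\Lambda g_k$ are independent. Each can be written as $c_1(G_{tk}+\rho\chi_{tk}\mathbf 1)$ plus an independent Gaussian remainder, where $G_{tk}$ and the scalar $\chi_{tk}$ are independent and standard Gaussian. We give the remainders to the method too. The rest of its data is then read from

$$
\eta_k\,j_{x_t}Y+c_1(G_{tk}+\rho\chi_{tk}\mathbf 1),\qquad t\le T,\ k\le N. \tag{15}
$$

*Step 2: the conditional mean of the hidden field.* An amplitude of a cell of $x_t$ which is not active is independent of $D$, so its $\ell$ has conditional mean zero. For an active cell, $b_\nu'=1$ near the point. Hence

$$
\mathbb E[\partial_i^nH^i(x_t)\mid D]=0\quad(n\ge2),\qquad
\mathbb E[\partial_iH^i(x_t)\mid D]=\mathbb E\Big[\sqrt u\sum_{\nu:\,(i,\nu)\text{ active}}\ell(a_{i\nu})\ \Big|\ D_t\Big].
$$

The key point is that the last expression does not depend on $i$. Adding $\epsilon$ to all active amplitudes of the $i$-th factor preserves their differences, and it adds $\epsilon/\sqrt u$ to $\Sigma(x_t)$. So (13) gives, for every smooth test function $A$,

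$$
\mathbb E\Big[\sqrt u\sum_{\nu:\,(i,\nu)\text{ active}}\ell(a_{i\nu})\,A(D_t)\Big]=\mathbb E\big[\partial_\Sigma A(D_t)\big].
$$

Denote the common conditional expectation by $S_t$. Averaging over $i$, we find that it is the conditional expectation of $u^{-1/2}$ times a sum of at most $2u$ independent copies of $\ell(a)$. Thus the $S_t$ are independent and centered, with $\mathbb ES_t^2\le C$.

Now $Y^i$ depends only on $x^i$, and $\partial_i^nY^i(x_t)=\sum_m7^{m(n-1)}(\partial_i^nH^i)(x_{t+m})$. We obtain

$$
\mathbb E[j_{x_t}Y\mid D]=\bar S_t\mathbf 1+\bar Y_t,\qquad \bar S_t=\sum_{m=J+1}^{2J}S_{t+m},
$$

where $\bar Y_t=\mathbb E[Y(x_t)\mid D]$ is a term of order zero. Moreover,

$$
\mathbb E\bar S_t^2\le CJ,\qquad\mathbb E|\bar Y_t|^2\le Cu^27^{-2J}. \tag{16}
$$

*Step 3: only $\bar S_t\mathbf 1$ can be detected.* Write $(j_{x_t}Y)_{t\le T}=\sum_nZ_n$, where $Z_n$ collects the terms with $t+m=n$. Given $D$, the $Z_n$ are independent. They occupy disjoint coordinates when their indices differ by at least $J$. Also $\mathbb E|Z_n|^4\le Cu^47^{8Jr}$.

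Condition on $D,\eta,\chi$, and apply Lemma 13 of the appendix to the vectors $c_1^{-1}\eta\otimes(Z_n-\mathbb E[Z_n\mid D])$. The expected sum of their fourth moments is at most

$$
C(N\delta^2)^2\,Tu^47^{8Jr}\le CN^2u^4T^{-4/5}\le CT^{-1/2}.
$$

Hence replacing $j_{x_t}Y$ in (15) by its conditional mean changes the joint law of $\eta$, $D$ and (15) by $O(JT^{-1/4})$ in total variation.

Dropping $\bar Y_t$ is then a shift of a Gaussian vector. By (16), it changes the law by at most

$$
C\big(N\delta^2\,Tu^27^{-2J}\big)^{1/2}\le C\big(T^{-1/(50r)}\log T\big)^{1/2}=o(1).
$$

So we may assume that $j_{x_t}Y$ is replaced by $\bar S_t\mathbf 1$. The only data which depend on $\eta$ are now the $u\times u$ matrices

$$
A_{tk}=(\eta_k\bar S_t+c_1\rho\chi_{tk})\,\mathrm{Id}+c_1G^{(1)}_{tk},
$$

where $G^{(1)}_{tk}$ has independent standard Gaussian entries.

*Step 4: the probes.* Only the $s$-components of a probe matter. By linearity, we may suppose that $q_t\le u$ and that the probes $w_1,w_2,\dots$ at time $t$ are orthonormal in $\mathbb R^u$. If $q=\infty$, take $q_t=u$.

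The $j$-th probe newly reveals the diagonal entry $\langle w_j,A_{tk}w_j\rangle$, and the off-diagonal entries between $w_j$ and $\{w_1,\dots,w_j\}^\perp$. Condition on $D,\eta,\chi$ and all earlier answers. By induction and rotation invariance, the compression of $G^{(1)}_{tk}$ to $\{w_1,\dots,w_{j-1}\}^\perp$ is still standard Gaussian. The new off-diagonal entries are therefore independent noise.

It follows that all answers can be simulated from the numbers

$$
\eta_k\bar S_t+c_1\rho\chi_{tk}+c_1\chi'_{tjk},\qquad j\le q_t,
$$

where the $\chi'_{tjk}$ are independent standard Gaussians. Given $D$, this is a nonadaptive linear Gaussian model. Its Fisher information for each $\eta_k$ is

$$
\mathcal I=c_1^{-2}\sum_t\bar S_t^2\,\frac{q_t}{1+\rho^2q_t}.
$$

By (16) and concavity, $\mathbb E\mathcal I\le CJT/(\rho^2+1/q)$. That is, $\delta^2\,\mathbb E\mathcal I\le Cc_2$.

The posterior law of $\eta$ is Gaussian, with covariance at most $\delta^2\mathrm{Id}$. Its mean has expected squared norm at most $N\delta^4\,\mathbb E\mathcal I$. Since $\|\hat X\|\le1$,

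$$
\mathbb E\langle\eta,\hat X\rangle^2\le(Cc_2+1/N)\,N\delta^2 .
$$

We also have $|\eta|\ge\sqrt N\delta/2$ with probability $1-o(1)$. Markov's inequality finishes the proof. ∎

### 5.4. Conclusion and the exact rates

*Proof of Theorem 5.* For large $T$, the events of Lemmas 8 and 9 hold together with probability at least $0.9$. The coordinates of $v$ are

$$
v_k=c_0N^{-1/2}\big(\mathcal R(\Lambda g_k)+\eta_k\mathcal R(Y)\big).
$$

By (14), the first terms form a vector of norm at most $T^{-1}$. The second terms form a vector of norm at least $\sqrt N\delta Ju/6\ge cT^{-1/2}$. On both events we therefore have $\langle v,\hat X\rangle\le\|v\|/2$, and

$$
\|v\|\ge c\,\delta Ju=c\sqrt{c_2\,(\kappa^2+u^2/q)\,J/T}.
$$

The event of Lemma 8 depends only on the problem. By Fubini's theorem, some problem in that event satisfies the event of Lemma 9 with conditional probability at least $0.9$. Finally, $J\ge c\log T$ and $M,N\le Cu\log T$. ∎

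**Corollary 10.** *Let $L\ge L_0$, $\theta_0\le\theta<1$ and $\log T\ge C\log^3(2u)$. With constants depending only on $r,L,\theta$,*

$$
\begin{aligned}
\operatorname{err}(\mathcal C(u);T,q)&\asymp u\sqrt{\log T/T} &&\text{for } q\ge u,\\
\operatorname{err}(\mathcal C(u,\kappa);T,q)&\asymp\kappa\sqrt{\log T/T} &&\text{for } q\ge u,\ \sqrt u\le\kappa\le u,\\
\operatorname{err}(\mathcal C(u,\sqrt u);T,q)&\asymp u\sqrt{\log T/(qT)} &&\text{for } 1\le q\le u .
\end{aligned}
$$

*Proof.* The lower bounds follow from Theorem 5. The upper bounds follow from Theorem 2 and (6), together with Lemma 1 for the first line. For the last line, run the fast adjoint response method on the first $\lfloor qT/u\rfloor$ steps only. ∎

## 6. Two variants of the lower bound

In Theorem 5 the optimal response is small, and the unknowns are the observable and the perturbations. In this section we show that neither feature is essential. We enlarge $L_0$ and $\theta_0<1$ if necessary.

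**Proposition 11.** *Under the hypotheses of Theorem 5, for every $(T,q)$ orbit method there is a problem in $\mathcal C(u,\kappa)$ with $R(X_{opt})\ge1$ such that, with probability at least $0.9$,*

$$
\|\hat X-X_{opt}\|\ge c\sqrt{(\kappa^2+u^2/q)\log T/T}.
$$

*Proof.* Add to the problems of Section 5 a real coordinate $z'$ with dynamics $z'\mapsto z'/2$. Replace $\Phi$ by $\Phi+z'$, and add to $\mathcal H$ a unit vector acting as $\frac12\partial_{z'}$. Then $v$ becomes $(v,1)$ and $\psi$ becomes $(\psi,0)$.

A method for the new problems gives one for the old problems, by normalizing the $\mathcal H$-component of its output. By Theorem 5, on some problem this component is, with probability at least $0.9$, either zero or at an angle of at least $\pi/3$ from $v$. In that case $\|\hat X-X_{opt}\|\ge\frac{\sqrt3}2\|v\|/\sqrt{1+\|v\|^2}$. ∎

We can also move all the unknowns into the map. For a problem of Section 5 with $\kappa=u$ and $q=\infty$, define for small $h\in\mathbb R^N$ and $z'\in\mathbb R$

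$$
\tilde f(x,h,z')=\big((\mathrm{id}+I(h))(f(x)),\ h/2,\ z'/2+\Phi(x)\big).
$$

Take the coordinate $z'$ as the observable, and the constant fields $(0,h,0)$ as the perturbations.

**Proposition 12.** *Let $L\ge L_0$, $\theta_0\le\theta<1$ and $T\ge Cu^{100r}$. Suppose a method knows this observable and these perturbations. Suppose it sees $\tilde f$ through its derivatives of orders at most $r$, along $T-1$ steps of the orbit of $(x_1,0,0)$, where $x_1$ has law $\mu$. Then on some such problem in $\mathcal C(u)$ it loses a response of at least $cu\sqrt{\log T/T}$, with probability at least $0.9$.*

*Proof.* Take a problem in the event of Lemma 8. The attractor of $\tilde f$ is the graph over $K\times\{0\}$ of $z'=\sum_{k\ge0}2^{-k}\Phi\circ f^{-k-1}$. On it, $D\tilde f$ is block triangular, with diagonal blocks $1/2$, $Df$ and $1/2$ and bounded other blocks. This gives (A1) and (A2). The series for $z'$ gives (A4). It also shows that symbols at times $|t|\le k$ determine the point up to $C\sqrt u\,2^{-k}$, so (A3) follows as in Proposition 4.

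Under the perturbation $\gamma(0,h,0)$, the second coordinate converges to $2\gamma h$, and the average of $z'$ is twice that of $\Phi$. The new response is therefore $4R(h)$. All the data of the method can be computed by a $(T,\infty)$ orbit method for the original problem, so Theorem 5 applies. ∎

## Appendix A. Small centered perturbations of a Gaussian vector

**Lemma 13.** *Let $G$ be a standard Gaussian vector. Let $Z_n$ be finitely many independent centered vectors, independent of $G$. Suppose that $Z_n$ takes values in a fixed subspace $E_n$, and that $E_n\perp E_{n'}$ when $|n-n'|\ge J$. Put $\Delta=\sum_n\mathbb E|Z_n|^4$. Then the laws of $G+\sum_nZ_n$ and $G$ are within $2J\sqrt\Delta$ in total variation.*

*Proof.* We may assume $\Delta\le1$. Adding a common independent vector does not increase total variation. So we can remove the residue classes of $n$ modulo $J$ one at a time, and it suffices to prove the bound $2\sqrt\Delta$ when all the $E_n$ are orthogonal.

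Replacing each $Z_n$ by $\bar Z_n=Z_n1_{\{|Z_n|\le1\}}$ costs at most $\Delta$. Since $Z_n$ is centered,

$$
|\mathbb E\bar Z_n|^2\le\mathbb E\big[|Z_n|^21_{\{|Z_n|>1\}}\big]\le\mathbb E|Z_n|^4 .
$$

Let $\bar Z_n'$ be an independent copy of $\bar Z_n$. On $E_n$, the $\chi^2$ divergence of the perturbed law from the Gaussian law is

$$
\mathbb E\exp\langle\bar Z_n,\bar Z_n'\rangle-1\le|\mathbb E\bar Z_n|^2+\mathbb E\langle\bar Z_n,\bar Z_n'\rangle^2\le2\,\mathbb E|Z_n|^4 .
$$

Relative entropy is at most the $\chi^2$ divergence, and it is additive over products. The total relative entropy is thus at most $2\Delta$. Pinsker's inequality bounds the remaining distance by $\sqrt\Delta$. ∎
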